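# Benign Overfitting under Adaptive Sampling in High-dimensional Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernelized contextual bandits in which the learner interpolates its noisy rewards. Existing guarantees for such a learner need independent samples, so learning stops after a uniform exploration phase. The information-gain theory of adaptive data does not cover it. We prove a transfer inequality from fixed to adaptive designs. It holds for every kernel, every ridge parameter including zero, and every policy that chooses among $K$ arms. It bounds the cumulative prediction error caused by noise by the fixed-design variance of the realized design, times a stability constant and a logarithmic factor whose dependence on $K$ is optimal. As a consequence, for fixed $K$, interpolation with standard inner-product and radial kernels is benign under every policy whenever $d^p\ll T\ll d^{p+1}$ for an integer $p$. This yields no-regret algorithms that refit the interpolator in every round. We also exhibit a sharp threshold beyond which adaptivity is harmful. In a problem where explore-then-commit has no regret, continuing to refit has no regret if $T\log K\ll d$, and is no better than random play if $T\log K\gg d$.

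## 1. Introduction

In a contextual bandit problem, a learner repeatedly sees a context for each of $K$ arms, picks one arm, and observes its reward. Kernel methods let the reward depend nonlinearly on the context (Srinivas et al., 2010; Krause and Ong, 2011; Valko et al., 2013). The main statistical difficulty is that the learner chooses its own training set, so later inputs depend on earlier noise.

The standard tool for this dependence is the self-normalized martingale inequality (Abbasi-Yadkori et al., 2011; Chowdhury and Gopalan, 2017). It bounds the error of ridge regression by the information gain. In high dimension, however, the Gram matrices of the usual kernels have smallest eigenvalue of constant order. The information gain is then linear in the horizon $T$ for any fixed ridge parameter, and it is infinite without a ridge.

For independent samples, the same eigenvalue bound is helpful. It acts as an implicit ridge, which is why minimum-norm interpolation can generalize (Liang and Rakhlin, 2020; Bartlett et al., 2020). Iwazaki, Komiyama and Imaizumi (2025) brought this phenomenon, called benign overfitting, to nonparametric bandits. Since the available theory requires independence, they fit the interpolator once, on uniformly explored data, and never update it. Their analysis also requires a sample size proportional to the dimension $d$, and it gives sublinear regret only when the average eigenvalue of the context covariance tends to zero.

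This leaves a basic question open: does benign overfitting survive when the interpolator is trained on the outcomes of its own decisions? Our contributions are as follows.

- **A transfer inequality (Theorem 4.4).** Compute the variance that the predictions would have if the selected inputs had been fixed in advance. Under any policy, the actual cumulative noise error exceeds this quantity by at most a logarithmic factor and a stability constant. The contexts need not follow any distribution. The result covers interpolation, ridge regression and online gradient descent, and its factor $\log K$ cannot be improved (Proposition 4.10).

- **Benign overfitting and no regret at polynomial scalings (Theorems 4.7 and 4.8).** For fixed $K$ and anisotropic contexts, the average noise error of kernel interpolation is $\tilde O(d^p/T+T/d^{p+1})$ under every policy. This is the multiple-descent rate known for independent isotropic data. We obtain sublinear regret for algorithms that refit in every round, with no need for a vanishing covariance.

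- **A sharp failure threshold (Theorem 4.9).** With many arms, refitting can destroy a policy that has already been learned. In a problem that is benign for independent data, greedy refitting passes from no regret to the regret of random play at $T\asymp d/\log K$.

Section 2 gives the setting and Section 3 the algorithm. Section 4 states the results with proof sketches, and Section 5 concludes. Complete proofs are in Appendices A–D.

### 1.1 Related work

**Interpolation with non-adaptive data.** Liang, Rakhlin and Zhai (2020) bounded the variance of kernel interpolation by $d^p/n+n/d^{p+1}$ for $n$ samples with i.i.d. coordinates. Zhang, Lu and Lin (2024) showed that this order is exact on the sphere. See also Ghorbani et al. (2021) and Barzilai and Shamir (2024). These analyses condition on the design and then average over the noise. That step is invalid for bandit data.

**Interpolation in bandits.** The closest works are Komiyama and Imaizumi (2023), on linear models, and Iwazaki et al. (2025), on kernels. Both use explore-then-commit. Regularized regression already gives dimension-free sublinear regret through the reduction of Foster and Rakhlin (2020). We use that reduction, and our contribution is to show that an interpolator can serve as its regression oracle.

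**Regression with adaptive data.** Lattimore (2023) showed that fixed-design confidence intervals at a given point can fail under adaptive sampling, by a factor polynomial in the dimension. Our result shows that the *cumulative* error along the trajectory behaves differently. Manikantan and Bhattacharjee (2026) and Singhvi, Zou and Bhattacharjee (2026) proved that the bulk spectrum and the Bayesian error do not depend on the policy, for isotropic Gaussian linear bandits with $T\asymp d$. Our inequality is frequentist and non-asymptotic, and it allows arbitrary kernels and contexts.

**Proof techniques.** We combine the self-normalized inequality with a union bound over subsets, as in sample compression (Littlestone and Warmuth, 1986). We then average over subsets with a determinantal identity of Mutný, Dereziński and Krause (2020). The Taylor expansion of high-dimensional kernel matrices goes back to El Karoui (2010).

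## 2. Preliminary

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For an index set $S$, $L_S$ is a principal submatrix and $m_S$ is a subvector. Positive constants $c,C$ may change from line to line, and $\tilde O$ hides logarithmic factors.

### 2.2 Problem setup

In round $t\in[T]$ the learner sees inputs $x_{t,1},\dots,x_{t,K}$ in a space $\mathcal X$. It selects an arm $I_t$, sets $x_t=x_{t,I_t}$, and observes
$$y_t=f(x_t)+\xi_t .$$
Let $\mathcal F_t$ be generated by all $KT$ inputs, the learner's internal randomness, and $\xi_1,\dots,\xi_t$. A *policy* is any rule for which $I_t$ is $\mathcal F_{t-1}$-measurable. We assume throughout that
$$\mathbb E[e^{u\xi_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2u^2/2}\qquad(u\in\mathbb R).\tag{1}$$
Thus the offered inputs are arbitrary, except that they do not react to the noise.

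The regret, and the cumulative error of a sequence of estimators $\hat f_t$, are
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_i f(x_{t,i})-f(x_t)\Big],\qquad \mathrm{Err}(T)=\sum_{t=1}^T\big(\hat f_{t-1}(x_t)-f(x_t)\big)^2 .$$

Given contexts $X_{t,i}\in\mathbb R^d$ and a kernel $k_0$, we consider two models.

- In the **separate model** of Iwazaki et al. (2025), each arm has its own reward function. Here $x_{t,i}=(i,X_{t,i})$ and $k((i,X),(j,X'))=\mathbf 1\{i=j\}k_0(X,X')$. We put $M=K$.
- In the **shared model**, $x_{t,i}=X_{t,i}$ and $k=k_0$. We put $M=1$.

We denote the reproducing kernel Hilbert space of $k$ by $\mathcal H$.

## 3. Refitted Kernel Interpolation

We consider estimators of the form
$$\hat f_0=0,\qquad \hat f_t=\hat f_{t-1}+\big(y_t-\hat f_{t-1}(x_t)\big)\,g_t,\tag{2}$$
where the *gain* $g_t:\mathcal X\to\mathbb R$ is any $\mathcal F_{t-1}$-measurable function. Online gradient descent is one example.

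Kernel regression with ridge parameter $\lambda\ge0$ is another. Starting from $k^{(0)}=k$, it uses
$$g_t=\frac{k^{(t-1)}(\cdot,x_t)}{\lambda+k^{(t-1)}(x_t,x_t)},\qquad k^{(t)}(x,x')=k^{(t-1)}(x,x')-g_t(x)k^{(t-1)}(x_t,x'),\tag{3}$$
with $g_t=0$ if the denominator vanishes. Whenever $G_t=(k(x_r,x_s))_{r,s\le t}+\lambda I$ is invertible, this gives the usual formula $\hat f_t(x)=k(x,x_{1:t})G_t^{-1}y_{1:t}$. For $\lambda=0$, it is the minimum-norm interpolator.

> **Algorithm 1 (Refitted interpolation).** For $t=1,\dots,T$:
>
> 1. Compute $\hat y_i=\hat f_{t-1}(x_{t,i})$ for $i\in[K]$. Let $b$ be a maximizer, with ties broken uniformly.
> 2. Choose $I_t$ by one of two rules.
>    - *Greedy:* take $I_t=b$.
>    - *Inverse gap weighting* (Abe and Long, 1999) with parameter $\eta>0$: take each $i\ne b$ with probability $1/(K+\eta(\hat y_b-\hat y_i))$, and take $b$ otherwise.
> 3. Observe $y_t$ and update by (2) and (3) with $\lambda=0$.

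## 4. Theoretical Analysis

### 4.1 Assumption and kernels

The conditions in this subsection are used only in Theorems 4.7 and 4.8.

**Assumption 4.1 (Contexts).** The tuples $(X_{t,1},\dots,X_{t,K})$ are i.i.d. over rounds, with arbitrary dependence between arms. For constants $C_0$ and $\tau_0>0$:

1. $X_{t,i}=\Sigma_i^{1/2}Z_{t,i}$, where the coordinates of $Z_{t,i}$ are independent, centered, of unit variance, and bounded by $C_0$ in absolute value.
2. $\|\Sigma_i\|\le1$ and $\tau_i:=\operatorname{tr}(\Sigma_i)/d\ge\tau_0$. In the shared model, all $\tau_i$ are equal.

This is the context model of Iwazaki et al. (2025) with non-vanishing trace. In this regime they obtain only lenient regret.

**Definition 4.2 (Classes of kernels).** The function $h$ below does not depend on $d$.

1. **Inner-product class:** $k_0(X,X')=h(\langle X,X'\rangle/d)$, where $h(u)=\sum_j a_ju^j$ has radius of convergence larger than $C_0^2$. All $a_j$ are nonnegative, and infinitely many are positive.
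2. **RBF class:** $k_0(X,X')=h(\|X-X'\|^2/d)$, where $h(u)=\int e^{-su}\,\nu(ds)$ for a nonzero finite measure $\nu$ on $(0,\infty)$. This includes the Gaussian, Laplace, Matérn and rational quadratic kernels.

### 4.2 From fixed to adaptive designs

Let $N$ be the strictly lower triangular $T\times T$ matrix with $N_{ts}=g_s(x_t)$ for $s<t$. By (2), the vector of predictions $\hat y=(\hat f_{t-1}(x_t))_{t\le T}$ satisfies $\hat y=N(y-\hat y)$. Hence
$$\hat y=Wy,\qquad W=I-(I+N)^{-1},\qquad \mathrm{Err}(T)\le2\|W\xi\|^2+2\|(I-W)f(x_{1:T})\|^2.\tag{4}$$

**Definition 4.3 (Fixed-design variance and stability).** We set
$$V=\|W\|_F^2,\qquad \kappa=\|I-W\|,\qquad \Psi(x)=x\log\big(eK(1+T/x)\big).$$

If $W$ were independent of the noise, then $\mathbb E[\|W\xi\|^2\mid W]\le\sigma^2V$. Under a bandit policy, $W$ depends on $\xi$, and even the individual rows of $W$ are not predictable. Our main result is that the fixed-design bound nevertheless remains nearly valid.

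**Theorem 4.4 (Transfer inequality).** *Assume (1). For every policy, every estimator of the form (2), and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|W\xi\|^2\le120\,\sigma^2\kappa^2\big\{\Psi(1+V)+\log(1/\delta)\big\}.$$

In particular, suppose that $\kappa$ is bounded and the average variance $v=(1+V)/T$ satisfies $v\log(eK)\to0$. Then the average noise error is $O(v\log(eK/v))$ in probability, and it vanishes.

*Proof sketch.* Each row of $N$ is one of $KT$ predictable sequences, indexed by a round and an arm. A union bound over all $K^T$ trajectories would cost $T\log K$, which is useless. We instead apply the self-normalized inequality to every subset of these sequences, at a cost proportional to the size of the subset. We then average over subsets of the realized rows under a determinantal distribution. The average reproduces the quadratic form of all $T$ rows exactly, while the mean subset size is only $O(1+V)$. See Appendix A. ∎

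For kernel regression, the quantities above are controlled by the spectrum of $G_T$. Let $\psi(u)=1/u-1+\log u\ge0$.

**Proposition 4.5 (Spectral bounds).** *Use the gains (3). Suppose $G_T$ has eigenvalues $\mu_1\ge\dots\ge\mu_T>0$ and largest diagonal entry $\bar s$. Then for all $\gamma>0$ and $f_0\in\mathcal H$,*
$$\kappa^2\le\frac{\bar s}{\mu_T},\qquad \|(I-W)f_0(x_{1:T})\|^2\le\bar s\,\|f_0\|_{\mathcal H}^2,\qquad V\le\frac{\bar s}{\gamma}\sum_{j=1}^T\psi(\mu_j/\gamma).$$

**Remark (Relation to the information gain).** For $\gamma=\lambda>0$, the last sum is at most $\log\det(G_T/\lambda)$, which is twice the information gain. The improvement comes from the freedom to choose $\gamma$. Since $\psi$ vanishes quadratically at $1$, a cluster of eigenvalues near $\gamma$ costs almost nothing. The information gain charges a constant for each of them.

**Remark (Error at test points).** Theorem 4.4 also applies to the final estimator at $n$ test points that are independent of the noise. Append these points as extra rounds with zero gain, and let $W'y$ be the predictions there. Then $\|W'\xi\|^2$ obeys the same bound, with $T+n$, $V+\|W'\|_F^2$ and $\kappa+\|W'\|$ in place of $T$, $V$ and $\kappa$.

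### 4.3 Estimation error in high dimension

**Definition 4.6 (Effective variance and bias).** For an integer $p\ge0$, let
$$\mathcal V=\frac{Md^p}{T}\log\Big(e+\frac{T}{Md^p}\Big)+T\Big(\frac{\log(eK)}{d}\Big)^{p+1},$$
$$\mathcal B=\inf_{f_0\in\mathcal H}\Big\{\frac{\|f_0\|_{\mathcal H}^2}{T}+\mathbb E\max_i(f-f_0)^2(x_{1,i})\Big\},\qquad \varepsilon^2=\mathcal V\log\big(eK(1+1/\mathcal V)\big)+\mathcal B .$$

**Theorem 4.7 (Benign overfitting under every policy).** *Let Assumption 4.1 hold, and take a kernel from Definition 4.2 and $\lambda\in[0,1]$. Fix $p\ge0$, and suppose $T\le d^{p+1}$ and $\log K\le\sqrt d$. For sufficiently large $d$ there is an event $\mathcal E$, determined by the contexts, with $\mathbb P(\mathcal E^c)\le e^{-\sqrt d}$. On $\mathcal E$ the matrix $G_T$ is invertible, and every policy satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{Err}(T)\big]\le C\,T\varepsilon^2 .$$
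*The constant $C$ depends only on $p,h,\sigma,\tau_0$ and $C_0$.*

*Proof sketch.* Whichever arms are selected, each block of $G_T$ is the sum of a multiple of the identity, a matrix of rank $O(d^p)$, and a remainder of small Frobenius norm. Proposition 4.5 needs only this and a lower bound on $\mu_T$. It does not need the eigenfunctions of the kernel or the operator norm of the remainder. See Appendix B. ∎

For fixed $K$, the average error therefore vanishes whenever $d^p\ll T\ll d^{p+1}$ and $\mathcal B\to0$. In the shared model with $T=d^a$ and $a$ not an integer, one may even take $K=\exp(d^c)$ for a small $c>0$.

**Example (Nonlinear rewards).** Take an inner-product kernel with $a_0,\dots,a_p>0$. The polynomial $\sum_{j\le p}\langle F_j,X^{\otimes j}\rangle$ has squared RKHS norm at most $\sum_{j\le p}d^j\|F_j\|_F^2/a_j$. If the coefficient tensors have bounded Frobenius norm and $K$ is fixed, the cumulative error is
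$$\tilde O\big(d^p+T^2/d^{p+1}\big).$$

For comparison, the information-gain bound is of order at least $T$ for every $\lambda\le1$. For $\lambda>1$ it is of order at least $T/\lambda+\lambda\|f\|_{\mathcal H}^2$, which is at least of order $\sqrt{Td^p}$ when $\|f\|_{\mathcal H}^2\asymp d^p$. So for $T=d^a$ with $p<a<p+2/3$, our bound without regularization is polynomially smaller than the information-gain bound at its best $\lambda$.

### 4.4 No-regret guarantee

**Theorem 4.8 (Regret of refitted interpolation).** *In the setting of Theorem 4.7, suppose $\mathbb E f(x_{1,i})^2\le1$ for all $i$, and $\varepsilon\le1$.*

1. *With inverse gap weighting and $\eta=\sqrt K/\varepsilon$, Algorithm 1 satisfies $R(T)\le C\sqrt K\,T\varepsilon$.*
2. *In the shared model, suppose that $K\ge2$ is fixed and the $K$ contexts of each round are i.i.d. Then the greedy rule satisfies $R(T)\le C_K\,T\varepsilon^{1/(K-1)}\sqrt{\log(e/\varepsilon)}$.*

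*Proof sketch.* Part 1 follows from Theorem 4.7 and the argument of Foster and Rakhlin (2020). For part 2, a context whose predicted reward has quantile $u$ is selected with probability $u^{K-1}$. This lets us pass from the error at selected contexts to the error at all contexts. See Appendix C. ∎

For fixed $K$ and $\|f\|_{\mathcal H}^2=O(d^p)$, part 1 reads
$$R(T)=\tilde O\big(\sqrt{Td^p}+T^{3/2}d^{-(p+1)/2}\big).$$
When $T\le d^{p+1/2}$, this is the usual square-root rate for $d^p$ parameters. The algorithm in part 2 has no ridge, no exploration and no knowledge of $p$, and for $K=2$ it attains the same rate.

**Remark (Non-vanishing trace).** For any $T\ge d^{p+1/2}$, restarting the algorithm of part 1 every $\lceil d^{p+1/2}\rceil$ rounds gives $R(T)=\tilde O(Td^{-1/4})$. Taking $p=0$ gives sublinear regret in all three covariance cases of Iwazaki et al. (2025) with fixed average eigenvalue. This removes the limitation discussed in their paper, for our kernels and for sub-Gaussian noise. They assume only finite noise variance.

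### 4.5 Failure of refitting with many arms

We now show that the number of arms really limits benign overfitting. Let $K$ be even and $x_{t,i}=(u_{t,i},z_{t,i})\in\mathbb R^{1+d}$. In each round, a uniformly random half of the arms have $u_{t,i}=1$ and the others have $u_{t,i}=-1$. The nuisance features $z_{t,i}\sim\mathcal N(0,I_d/d)$ and the noise variables $\xi_t\sim\mathcal N(0,1)$ are independent. The reward is $f(u,z)=u$, and we interpolate with the shared linear kernel. Uniformly random play has regret exactly $T$.

We compare two policies. Both play uniformly for $T_0$ rounds and greedily afterwards. **Commit** keeps $\hat f_{T_0}$, as in explore-then-commit. **Refit** uses the current interpolator $\hat f_{t-1}$.

**Theorem 4.9 (Sharp threshold for refitting).** *Let $d,K,T_0\to\infty$ with $\log K\le d^{1/3}$, $\sqrt d\le T=o(d)$ and $T_0=o(T)$.*

1. *Commit has $R(T)=o(T)$.*
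2. *If $T\log K/d\to0$, Refit has $R(T)=o(T)$.*
3. *If $T\log K/d\to\infty$, Refit has $R(T)\ge(1-o(1))T$.*

In part 3, the learner has an asymptotically optimal policy at time $T_0$. It would also have one if it were trained on $T$ uniformly sampled points. It loses this policy because it trains on its own choices.

*Proof sketch.* Write $\hat f_t(u,z)=\theta_tu+\langle w_t,z\rangle$. The selected arm has a nuisance prediction of about $b_t=\|w_t\|\sqrt{2\log K/d}$, so its reward is overestimated by about $b_t$. The update charges part of this error to the coefficient of $u$. As a result, $\theta_t$ drifts in the direction of $1-b_t\,\mathbb E[u]$. Once $b_t$ is large, a positive average reward cannot persist. Appendix D makes this rigorous with a potential function. ∎

The feedback can be computed exactly when there is no signal.

**Proposition 4.10 (Exact risk, and optimality of $\log K$).** *Delete the coordinate $u$, let $f=0$ and $K\ge1$, and run Algorithm 1 with the greedy rule. Let $\beta$ be the second moment of the maximum of $K$ independent standard normal variables.*

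1. *For $t\le d-2$ and an independent context $z$,*
$$\mathbb E\,\hat f_t(z)^2=\frac1\beta\Big\{\prod_{j=0}^{t-1}\Big(1+\frac{\beta}{d-j-2}\Big)-1\Big\}.$$
2. *Let $d,K\to\infty$ with $\log K\le d^{1/3}$, and let $T=\lfloor d/(100\log K)\rfloor$. With probability tending to one,*
$$\kappa\le2,\qquad 1+V\le CT/\log K,\qquad \|W\xi\|^2\ge cT.$$

By part 2, the factor $\log K$ in Theorem 4.4 cannot be replaced by $o(\log K)$. By part 1, for fixed $K$ and $t/d\to\alpha<1$, the risk tends to $((1-\alpha)^{-\beta}-1)/\beta$. Independent sampling corresponds to $\beta=1$, whereas $\beta>1$ for every $K\ge3$ (Manikantan and Bhattacharjee, 2026). Thus three arms already change the exponent of the double-descent peak.

## 5. Conclusion

We proved that fixed-design variance bounds transfer to adaptively collected data, at the price of a stability constant and a logarithmic factor. Kernel interpolation can therefore be refitted throughout a high-dimensional bandit problem, in regimes where the information gain is linear or infinite. The dependence on the number of arms is necessary, and with many arms refitting can be much worse than committing.

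Some questions remain. Theorem 4.7 controls the error along the trajectory, and we do not claim that its power of $\log K$ is optimal. The failure threshold is proved only for a linear kernel. We also do not treat heavy-tailed noise.

## Appendix A. Proofs for Section 4.2

### A.1 Two lemmas

**Lemma A.1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $A$ be an $n\times T$ matrix whose $s$-th column is $\mathcal F_{s-1}$-measurable, and fix $v>0$. Under (1), with probability at least $1-\delta$,*
$$(A\xi)^\top(vI+AA^\top)^{-1}A\xi\le\sigma^2\big\{\log\det(vI+AA^\top)+n\log(1/v)+2\log(1/\delta)\big\}.$$

**Lemma A.2** (cf. Mutný et al., 2020). *Let $L$ be a positive definite $T\times T$ matrix. Then $\pi(S)=\det L_S/\det(I+L)$ is a probability distribution on the subsets of $[T]$, where the empty determinant is one. For every $m\in\mathbb R^T$,*
$$\mathbb E_\pi\big[m_S^\top L_S^{-1}m_S\big]=m^\top(I+L)^{-1}m,\qquad \mathbb E_\pi|S|=\operatorname{tr}\big(L(I+L)^{-1}\big)\le\log\det(I+L).$$

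*Proof.* Start from $\det(I+L)=\sum_S\det L_S$. Replacing $L$ by $L+u\,mm^\top$ and differentiating at $u=0$ gives the first identity. Replacing $L$ by $(1+u)L$ gives the second. The inequality follows from $x/(1+x)\le\log(1+x)$. ∎

### A.2 Proof of Theorem 4.4

**Step 1: a bound for all subsets.** For $(t,i)\in[T]\times[K]$, consider the row vector
$$a^{(t,i)}=\big(g_s(x_{t,i})\mathbf 1\{s<t\}\big)_{s\le T}.$$
Its $s$-th entry is $\mathcal F_{s-1}$-measurable, because $x_{t,i}$ is $\mathcal F_0$-measurable. For $Q\subseteq[T]\times[K]$, let $A_Q$ be the matrix with rows $a^{(t,i)}$, $(t,i)\in Q$.

For each $j\in[T]$ and each $Q$, apply Lemma A.1 to $A_Q$ with $v=j/T$ and failure probability $\delta e^{-2j}(v/K)^{|Q|}$. Since
$$\sum_Q(v/K)^{|Q|}=(1+v/K)^{KT}\le e^j,$$
the failure probabilities sum to at most $\delta\sum_{j\ge1}e^{-j}\le\delta$. So with probability at least $1-\delta$, for all $j$ and $Q$,
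$$(A_Q\xi)^\top(vI+A_QA_Q^\top)^{-1}A_Q\xi\le\sigma^2\Big\{\log\det(vI+A_QA_Q^\top)+3|Q|\log\frac Kv+4j+2\log\frac1\delta\Big\}.\tag{5}$$
The rest of the proof is deterministic on this event.

**Step 2: determinantal averaging.** Fix $j$, and put
$$L=vI+NN^\top,\qquad m=N\xi,\qquad \Gamma=\log\det(I+L).$$
The $t$-th row of $N$ is $a^{(t,I_t)}$. For $S\subseteq[T]$, use (5) with $Q=\{(t,I_t):t\in S\}$. Its left side is $m_S^\top L_S^{-1}m_S$, and $\log\det L_S\le\Gamma$ because $\pi(S)\le1$. Averaging over $S\sim\pi$ by Lemma A.2 gives
$$m^\top(I+L)^{-1}m\le\sigma^2\big\{\Gamma\,(1+3\log(K/v))+4j+2\log(1/\delta)\big\}.\tag{6}$$

**Step 3: passing from $N$ to $W$.** By (4), $(I-W)N=W$. Hence $(I-W)m=W\xi$, and
$$P:=(I-W)(I+L)(I-W)^\top=(1+v)(I-W)(I-W)^\top+WW^\top .$$
Since $W$ is strictly lower triangular, we have $\det(I-W)=1$, $\|I-W\|_F^2=T+V$ and $\kappa\ge1$. Therefore
$$\Gamma=\log\det P\le\operatorname{tr}P-T=vT+(2+v)V\le j+3V,$$
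and $\|P\|\le2\kappa^2+(1+\kappa)^2\le6\kappa^2$. It follows that
$$\|W\xi\|^2\le6\kappa^2\,(W\xi)^\top P^{-1}W\xi=6\kappa^2\,m^\top(I+L)^{-1}m.\tag{7}$$

**Step 4: choice of $j$.** Take $j=\min\{T,\lfloor V\rfloor+1\}$, which is allowed because (5) holds for all $j$ at once. Then $j\le1+V$, $\Gamma\le4(1+V)$ and $1/v\le2(1+T/(1+V))$. The expression in braces in (6) is thus at most $20\Psi(1+V)+2\log(1/\delta)$. Combining this with (7) proves the theorem. ∎

### A.3 Proof of Proposition 4.5

Write $G=G_T$. The $t$-th row of $I-W$ is $(-k(x_t,x_{1:t-1})G_{t-1}^{-1},1,0,\dots,0)$. Thus $(I-W)G$ is upper triangular, and its diagonal entries are the Schur complements $D_t\in(0,\bar s]$. The matrix $(I-W)G(I-W)^\top$ is symmetric and upper triangular, so it equals $D=\operatorname{diag}(D_t)$. This gives
$$G^{-1}=(I-W)^\top D^{-1}(I-W)\succeq\bar s^{-1}(I-W)^\top(I-W).$$
The bound on $\kappa$ follows. So does the second bound, since $f_0(x_{1:T})^\top G^{-1}f_0(x_{1:T})\le\|f_0\|_{\mathcal H}^2$.

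Let $W_{t\cdot}$ be the $t$-th row of $W$. The same identity gives $\operatorname{tr}G^{-1}=\sum_t(1+\|W_{t\cdot}\|^2)/D_t$ and $\det G=\prod_tD_t$. Hence
$$\sum_j\psi(\mu_j/\gamma)=\gamma\operatorname{tr}G^{-1}-T+\log\det(G/\gamma)=\sum_t\frac{\gamma\|W_{t\cdot}\|^2}{D_t}+\sum_t\psi(D_t/\gamma)\ge\frac{\gamma V}{\bar s}.\qquad∎$$

## Appendix B. Proof of Theorem 4.7

**Step 1: near-orthogonality.** For $s\neq t$, define
$$\rho_{st}=\max_{i,j}\frac{|\langle X_{s,i},X_{t,j}\rangle|}{d},\qquad \rho_{tt}=\max_i\Big|\frac{\|X_{t,i}\|^2}{d}-\tau_i\Big|.$$
All contexts satisfy $\|X\|^2\le C_0^2d$. Each variable inside these maxima exceeds $u$ with probability at most $2e^{-cdu^2}$. For the inner products, this is Hoeffding's inequality conditionally on one vector. For the norms, it follows from boundedness and the Hanson–Wright bound $2e^{-cd\min(u^2,u)}$ (Rudelson and Vershynin, 2013). Consequently, for each fixed $q\ge1$ and all $s,t$,
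$$\mathbb E\rho_{st}^q\le C_q\big(\log(eK)/d\big)^{q/2}.\tag{8}$$
Let $\mathcal E=\{\max_{s,t}\rho_{st}\le d^{-1/5}\}$. For large $d$,
$$\mathbb P(\mathcal E^c)\le2K^2T^2e^{-cd^{3/5}}\le e^{-\sqrt d}.$$

In Steps 2 and 3, we work on $\mathcal E$ with an arbitrary sequence of selected arms. After a permutation, $G_T$ and $W$ are block diagonal with at most $M$ blocks. Fix one block $G$ of $G_T$. Let $n$ be its size, $X_s$ its contexts, and $\tau\in[\tau_0,1]$ their common value of $\tau_i$. The diagonal entries of $G$ are at most $C$.

**Step 2: the smallest eigenvalue.** Fix an integer $m\ge5(p+2)$, with $a_m>0$ in the inner-product case. Let $Q_{st}=(\langle X_s,X_t\rangle/d)^m$. The diagonal entries of $Q$ are at least $(\tau_0/2)^m$. The absolute off-diagonal row sums are at most $Td^{-m/5}\le1/d$. Hence $Q\succeq cI$.

Entrywise powers of a Gram matrix are positive semidefinite. In the inner-product case this gives $G\succeq a_mQ$. In the RBF case, write
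$$e^{-u\|X-X'\|^2/d}=e^{-u\|X\|^2/d}\,e^{2u\langle X,X'\rangle/d}\,e^{-u\|X'\|^2/d}$$
and keep the $m$-th term in the series of the middle factor. This gives
$$G\succeq\lambda_{\min}(Q)\int\frac{(2u)^m}{m!}e^{-2uC_0^2}\,\nu(du)\;I .$$
In both cases $G\succeq cI$. By Proposition 4.5, $\kappa\le C$.

**Step 3: the fixed-design variance.** Let $h_p$ be the Taylor polynomial of $h$ of degree $p$. It is taken at $0$ in the inner-product case and at $2\tau$ in the RBF case. Let $H$ be the kernel matrix obtained by replacing $h$ with $h_p$. Each row of $H$ is a polynomial of degree at most $p$ evaluated at the points $(X_t,\|X_t\|^2)$. So
$$\operatorname{rank}H\le r:=\binom{d+1+p}{p}\asymp d^p.$$

In the inner-product case, set $\gamma=\lambda+\sum_{j>p}a_j\tau^j$. In the RBF case, set
$$\gamma=\lambda+h(0)-h_p(0)=\lambda+\int\mathbb P\big(\mathrm{Poisson}(2\tau u)>p\big)\,\nu(du).$$
In both cases $c\le\gamma\le C$. By Taylor's theorem, $E=G-H-\gamma I$ satisfies
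$$|E_{st}|\le C(\rho_{st}+\rho_{ss}+\rho_{tt})^{p+1}\quad(s\ne t),\qquad |E_{tt}|\le C\rho_{tt}.$$
In the RBF case this uses smoothness of $h$ only near $2\tau>0$, and $E_{tt}=0$.

By the Eckart–Young theorem, we can discard at most $r$ eigenvalues of $G$ so that the others satisfy $\sum_j(\mu_j-\gamma)^2\le\|E\|_F^2$. For these we use $\psi(u)\le(u-1)^2/u$ and Step 2. For the discarded eigenvalues we use $\psi(u)\le C+\log(1+u)$ for $u\ge c$, together with Jensen's inequality and $\operatorname{tr}G\le Cn$. This yields
$$\sum_j\psi(\mu_j/\gamma)\le Cr\log(e+n/r)+C\|E\|_F^2 .$$
Apply Proposition 4.5 to each block and sum, using concavity in $n$. For every sequence of arms,
$$1+V\le V_*:=C\Big\{Mr\log\Big(e+\frac{T}{Mr}\Big)+\sum_{s\ne t}(\rho_{st}+\rho_{ss}+\rho_{tt})^{2p+2}+\sum_t\rho_{tt}^2\Big\}.$$
The variable $V_*$ depends only on the contexts. By the AM–GM inequality,
$$\mathcal V\ge2\big(\log(eK)/d\big)^{1/2}\ge\log(eK)/d.\tag{9}$$
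Together with (8), this gives $\mathbb EV_*\le CT\mathcal V$.

**Step 4: conclusion.** The function $\Psi$ is increasing and concave, and $\Psi(Cx)\le C\Psi(x)$ for $C\ge1$. Apply Theorem 4.4 conditionally on the contexts and integrate the tail bound. By Jensen's inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|W\xi\|^2\big]\le C\,\mathbb E\Psi(V_*)\le C\Psi(T\mathcal V)=CT\mathcal V\log\big(eK(1+1/\mathcal V)\big).$$
For any $f_0\in\mathcal H$, Proposition 4.5 gives, on $\mathcal E$,
$$\|(I-W)f(x_{1:T})\|^2\le C\|f_0\|_{\mathcal H}^2+C\sum_t\max_i(f-f_0)^2(x_{t,i}).$$
Take expectations, minimize over $f_0$, and use (4). ∎

## Appendix C. Proof of Theorem 4.8

Let $F_t=\max_i|f(x_{t,i})|$. The regret in round $t$ is at most $2F_t$, and $\mathbb EF_t^2\le K$. By (9), $\varepsilon^2\ge d^{-1/2}$.

**Part 1.** We recall the one-round argument of Foster and Rakhlin (2020). Let $P_i$ be the selection probabilities, let $f_i=f(x_{t,i})$ and $e_i=\hat y_i-f_i$, and let $*$ denote an optimal arm. Then
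$$\sum_iP_i(f_*-f_i)=\sum_iP_i(\hat y_b-\hat y_i)+\sum_iP_ie_i-e_*-(\hat y_b-\hat y_*).$$
The first sum is at most $(K-1)/\eta$. The second is at most $\frac1{2\eta}+\frac\eta2\sum_iP_ie_i^2$. Moreover,
$$-e_*\le\frac\eta2P_*e_*^2+\frac1{2\eta P_*},\qquad \frac1{P_*}\le K+\eta(\hat y_b-\hat y_*).$$
The total is therefore at most $2K/\eta+\eta\sum_iP_ie_i^2$.

The randomization of the algorithm is independent of the contexts, and the contexts determine $\mathcal E$. Summing over rounds, and using the Cauchy–Schwarz inequality on $\mathcal E^c$, we obtain
$$R(T)\le\frac{2KT}\eta+\eta\,\mathbb E\big[\mathbf 1_{\mathcal E}\mathrm{Err}(T)\big]+2T\sqrt{K\,\mathbb P(\mathcal E^c)}\le C\sqrt K\,T\varepsilon .$$

**Part 2.** Let $\bar e_t=\min\{|\hat f_{t-1}-f|,d\}$ and $\varepsilon_t^2=\mathbb E\,\bar e_t(x_t)^2$. By Theorem 4.7,
$$\sum_t\varepsilon_t^2\le CT\varepsilon^2+Td^2e^{-\sqrt d}\le CT\varepsilon^2 .$$

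Condition on the first $t-1$ rounds. Let $U_i$ be the quantile of $\hat f_{t-1}(x_{t,i})$ under the context distribution, randomized independently and uniformly at atoms. The pairs $(x_{t,i},U_i)$ are i.i.d., and each $U_i$ is uniform on $[0,1]$. The greedy rule can be realized as choosing the largest $U_i$. Hence
$$\varepsilon_t^2=\sum_i\mathbb E\big[\bar e_t(x_{t,i})^2U_i^{K-1}\big].$$

The regret of a greedy choice is at most $2\max_i|\hat f_{t-1}-f|(x_{t,i})$, and also at most $2F_t$. For any $\omega\in(0,1]$, it is thus at most
$$2\sum_i\bar e_t(x_{t,i})\mathbf 1\{U_i\ge\omega\}+2F_t\,\mathbf 1\{\min_iU_i<\omega\text{ or }F_t>d\}.$$
By the Cauchy–Schwarz inequality, the expectation of this bound is at most
$$2\varepsilon_t\Big(K\int_\omega^1u^{1-K}du\Big)^{1/2}+2K(\omega+d^{-2})^{1/2}.$$
The integral is at most $\omega^{2-K}\log(1/\omega)$. Take $\omega=\varepsilon^{2/(K-1)}$ and sum over $t$, using $\sum_t\varepsilon_t\le CT\varepsilon$ and $1/d\le\varepsilon$. ∎

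## Appendix D. Proofs for Section 4.5

In this appendix, $Z_t\in\mathbb R^{t\times d}$ has the selected nuisance vectors as its rows. It has full row rank almost surely for $t\le d$. Let $J_t=\|\hat f_t\|_{\mathcal H}^2$, which is nondecreasing in $t$, and let $n_0=\lfloor d/(100\log K)\rfloor$.

**Lemma D.1.** *Let $d,K,n\to\infty$ with $\log K\le d^{1/3}$ and $n=o(d)$. In either model of Section 4.5, each of the following holds with probability tending to one.*

*(a) $\frac12I\preceq Z_nZ_n^\top\preceq2I$, if the first $n$ arms are uniform, or under any policy if $n\le n_0$.*

*(b) $\|Z_nZ_n^\top-I\|_F^2\le Cn^2/d$, under any policy, if $\sqrt d\le n\le n_0$.*

*(c) $J_n\ge n/48$, under any policy.*

*Proof.* (a) For a fixed sequence of arms, all singular values of $Z_n$ lie within $\sqrt{n/d}+1/5$ of $1$, except with probability $2e^{-d/50}$ (Davidson and Szarek, 2001, Theorem II.13). If $n\le n_0$, take a union bound over the $K^n\le e^{d/100}$ sequences.

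(b) For a fixed sequence, let $\varrho$ be the Frobenius distance from $Z_n$ to the set of matrices with orthonormal rows. Then $\varrho^2=\sum_j(\sigma_j(Z_n)-1)^2$, so
$$\mathbb E\varrho^2\le\mathbb E\|Z_nZ_n^\top-I\|_F^2=n(n+1)/d.$$
Since $\varrho$ is $1$-Lipschitz, Gaussian concentration gives $\mathbb P(\varrho>\mathbb E\varrho+2n/\sqrt d)\le e^{-2n^2}$. Take a union bound over the $K^n\le e^{n^2}$ sequences. Under (a), $\|Z_nZ_n^\top-I\|_F\le3\varrho$.

(c) We have $J_t-J_{t-1}=(y_t-\hat f_{t-1}(x_t))^2/D_t$, where $D_t\le\|x_t\|^2$ is the Schur complement. With probability tending to one, all $Kn$ offered inputs have squared norm at most $3$. Given $\mathcal F_{t-1}$, the residual is normal with variance one, so its absolute value is at least $1/2$ with probability at least $1/2$. With probability tending to one, this happens in at least $n/4$ rounds. ∎

### D.1 Proof of Theorem 4.9

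Let $\mathbf u$ and $\mathbf y$ be the vectors of the first $t$ selected signs and rewards. With $Z_t^+$ the pseudoinverse, put
$$q_t=Z_t^+\mathbf u,\qquad r_t=Z_t^+\mathbf y,\qquad A_t=1+\|q_t\|^2,\qquad B_t=\langle q_t,r_t\rangle .$$
The interpolator $\hat f_t(u,z)=\theta_tu+\langle w_t,z\rangle$ is found by minimizing $\theta^2+\|r_t-\theta q_t\|^2$. Thus
$$\theta_t=B_t/A_t,\qquad w_t=r_t-\theta_tq_t,\qquad\langle w_t,q_t\rangle=\theta_t,\qquad J_t=\theta_t^2+\|w_t\|^2 .$$

Consider a greedy choice based on $\hat f_t$ in a fresh round, and let $s_t=\|w_t\|/\sqrt d$. Let $S_\pm$ be the maximum of $\langle w_t,z\rangle/s_t$ over the arms with sign $\pm1$. Given the past, $S_+$ and $S_-$ are independent, and each is the maximum of $K/2$ standard normal variables. Their mean $m$ satisfies $m^2\asymp\log K$, and $\|S_\pm-m\|_{L^4}\le C$ by Gaussian concentration. The selected sign is $+1$ exactly when
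$$2\theta_t+s_t(S_+-S_-)>0.\tag{10}$$

**Part 1.** Take $t=T_0$, so that the design is independent of the noise. We have
$$\theta_t=1-A_t^{-1}+A_t^{-1}\mathbf u^\top(Z_tZ_t^\top)^{-1}\xi_{1:t}.$$
Under Lemma D.1(a), $A_t\ge t/2$, and the last term has conditional variance $O(1/t)$. Also $\|w_t\|^2\le\|r_t\|^2\le2\|\mathbf y\|^2$. Hence $\theta_t\to1$ and $s_t\to0$ in probability. By (10), the probability of choosing $u=-1$ tends to zero.

**Part 2.** Here $T\le n_0$ for large $d$, and $G_T=\mathbf u\mathbf u^\top+Z_TZ_T^\top$. Use Lemma D.1(a) and (b), and argue as in Step 3 of Appendix B with $\gamma=1$ and rank $r=1$. With probability tending to one,
$$\kappa\le C,\qquad 1+V\le C(\log T+T^2/d).$$
The hypotheses then give $(1+V)\log K=o(T)$, and so $\Psi(1+V)=o(T)$. Since $\|f\|_{\mathcal H}=1$, Theorem 4.4 and Proposition 4.5 show that $\mathrm{Err}(T)=o(T)$ in probability.

In a greedy round, the largest prediction is negative with probability at most $2^{-K/2}$. When it is nonnegative, choosing $u=-1$ adds at least $1$ to $\mathrm{Err}(T)$. So the fraction of wrong choices tends to zero in probability, and hence in expectation.

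**Part 3.** Let $t_0=\max\{T_0,n_0\}$. Then $t_0=o(T)$ and $m^2t_0\ge cd$. Define the nondecreasing sequence
$$b_t=m\sqrt{J_t/d}.$$

*Step 1: a priori bounds.* Let $\mathcal G$ be the event that Lemma D.1(a) and (c) hold at $n=t_0$ and that $\|y_{1:t_0}\|^2\le9t_0$. This event is determined by the first $t_0$ rounds, and $\mathbb P(\mathcal G)\to1$. On $\mathcal G$,
$$t_0/2\le A_{t_0}\le3t_0,\qquad|\theta_{t_0}|\le\|r_{t_0}\|/\|q_{t_0}\|\le6.$$

For $t\ge t_0$, the function $\hat f_t-\hat f_{t_0}$ vanishes at the first $t_0$ inputs. It is therefore orthogonal to $\hat f_{t_0}$, and $\|w_t-w_{t_0}\|\ge|\theta_t-\theta_{t_0}|\,\|q_{t_0}\|$. These two facts give
$$J_t-J_{t_0}\ge A_{t_0}(\theta_t-\theta_{t_0})^2 .$$
Since $J_t\ge t_0/48$, we get $|\theta_t|\le C\sqrt{J_t/t_0}$. Thus, on $\mathcal G$ and for all $t_0\le t\le T$,
$$A_t\ge t_0/2,\qquad b_t\ge c,\qquad|\theta_t|\le Cb_t,\qquad ms_t/b_t=1-O(1/t_0).\tag{11}$$

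*Step 2: the one-round drift.* Let $\varsigma$ be the first $t\ge t_0$ with $A_t>\sqrt{Td}$. In Steps 2 and 3, we work on $\mathcal G$ with $t_0\le t<\min\{\varsigma,T\}$. We write $\mathbb E_t$ for expectation given the first $t$ rounds. All $o(1)$ terms are bounded by deterministic null sequences, uniformly in $t$.

Let $(u,z)$ and $y$ be the input and reward of round $t+1$. Put $S=\langle w_t,z\rangle/s_t\in\{S_+,S_-\}$ and $\zeta=\langle q_t,z\rangle$. Let $z^\perp$ be the component of $z$ orthogonal to the rows of $Z_t$, and let $\chi=\|z^\perp\|^2$.

The selection depends on the nuisance vectors only through their components along $w_t$, and $w_t,q_t$ lie in the row space of $Z_t$. Hence $d\chi$ is chi-squared with $d-t$ degrees of freedom and is independent of $(u,S,\zeta,y)$. For the same reason,
$$\zeta=\frac{\theta_t}{\|w_t\|}\frac{S}{\sqrt d}+\zeta',$$
where $\zeta'$ is centered normal with variance at most $A_t/d\le\sqrt{T/d}$. By (11), in the conditional $L^4$ norm,
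$$\|\zeta\|_{L^4}=o(1),\qquad\|s_tS/b_t-1\|_{L^4}=o(1).$$
Also $\mathbb E_t\chi^{-1}=1+o(1)$ and $\mathbb E_t\chi^{-2}=1+o(1)$.

The minimum-norm solutions are updated by
$$q_{t+1}=q_t+(u-\zeta)z^\perp/\chi,\qquad r_{t+1}=r_t+(y-s_tS-\theta_t\zeta)z^\perp/\chi .$$
Therefore $\mathbb E_t[A_{t+1}-A_t]\le C$, and
$$\Delta_t:=\frac{B_{t+1}-B_t}{b_t}=\frac{u-\zeta}{\chi}\Big(\frac y{b_t}-\frac{s_tS}{b_t}-\frac{\theta_t}{b_t}\zeta\Big).$$
Using (11), Hölder's inequality and $\mathbb E_t[uy]=1$, we conclude that
$$\mathbb E_t\Delta_t=\frac1{b_t}-\mathbb E_tu+o(1),\qquad\mathbb E_t\Delta_t^2\le C.\tag{12}$$

*Step 3: a potential function.* Let $Y_t=B_t/b_t$ and $\ell=d^{1/6}$. We claim that
$$\mathbb E_tu\le o(1)\quad\text{whenever }Y_t\le\ell.\tag{13}$$
If $\theta_t\le0$, then $\mathbb E_tu\le0$ by (10). Otherwise $\mathbb E_tu=\mathbb P_t(|S_+-S_-|<2\theta_t/s_t)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The maximum of $n$ standard normal variables has density $n\phi\Phi^{n-1}\le1+\sqrt{2\log n}$. Indeed, this density is at most $\phi(x)/(1-\Phi(x))\le1+\max(x,0)$ everywhere, and at most $n\phi(x)\le1$ for $x\ge\sqrt{2\log n}$. By (11), it follows that
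$$\mathbb E_tu\le\frac{Cm\theta_t}{s_t}=\frac{CmY_tb_t}{A_ts_t}\le\frac{C\ell m^2}{t_0}\le\frac{C\ell m^4}{d}\le Cd^{-1/6}.$$
This proves (13).

Define $\varphi(x)=0$ for $x\le0$ and $\varphi(x)=\int_0^x\min\{1,a/\ell\}\,da$ for $x>0$. This function is nondecreasing, and its derivative is $1/\ell$-Lipschitz. Since $b_{t+1}\ge b_t$,
$$\varphi(Y_{t+1})\le\varphi(Y_t+\Delta_t)\le\varphi(Y_t)+\varphi'(Y_t)\Delta_t+\frac{\Delta_t^2}{2\ell}.$$
By (13), $(1-\varphi'(Y_t))\,\mathbb E_tu\le o(1)$. Combining this with (12) gives
$$\mathbb E_tu\le\varphi(Y_t)-\mathbb E_t\varphi(Y_{t+1})+\frac1{b_t}+o(1).\tag{14}$$

*Step 4: summation.* Let $u_t$ be the sign selected in round $t$. On $\mathcal G$, we have $\varphi(Y_{t_0})\le|\theta_{t_0}|A_{t_0}/b_{t_0}\le Ct_0$. Summing (14) up to the stopping time and using $\varphi\ge0$,
$$\mathbb E\sum_{t=t_0}^{T-1}\mathbf 1\{\mathcal G,\ t<\varsigma\}\,u_{t+1}\le Ct_0+\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t=t_0}^{T-1}\frac1{b_t}\Big]+o(T).$$
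Choose $t_1$ with $t_0\ll t_1\ll T$. By Lemma D.1(c), $b_{t_1}\to\infty$ in probability. Since $b_t$ is nondecreasing and at least $c$ on $\mathcal G$, the right side is $o(T)$.

Finally, Markov's inequality for $A_{\min\{\varsigma,T\}}$ gives
$$\mathbb P(\mathcal G,\ \varsigma\le T)\le CT/\sqrt{Td}\to0.$$
Since $|u_t|=1$, $\mathbb P(\mathcal G)\to1$ and $t_0=o(T)$, we obtain $\mathbb E\sum_{t\le T}u_t\le o(T)$. The regret equals $T-\mathbb E\sum_{t\le T}u_t$, which proves part 3. ∎

### D.2 Proof of Proposition 4.10

**Part 1.** The prediction at the arm selected in round $t+1$ is $S_{t+1}\sqrt{J_t/d}$. Here $S_{t+1}$ is the maximum of $K$ standard normal variables and is independent of the past. As in Step 2 above,
$$J_{t+1}=J_t+\big(\xi_{t+1}-S_{t+1}\sqrt{J_t/d}\big)^2/\chi,$$
where $\chi$ is independent of the numerator and $\mathbb E\chi^{-1}=d/(d-t-2)$. The risk $\mathcal R_t=\mathbb EJ_t/d$ therefore satisfies $\mathcal R_0=0$ and
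$$1+\beta\mathcal R_{t+1}=(1+\beta\mathcal R_t)\Big(1+\frac\beta{d-t-2}\Big).$$
This gives the formula.

**Part 2.** Here $T=n_0$. By Lemma D.1(a), (b) and Proposition 4.5 with $\gamma=1$, with probability tending to one,
$$\kappa^2\le4,\qquad 1+V\le CT^2/d\le CT/\log K.$$
By Lemma D.1(c), with probability tending to one, $J_t\ge T/100$ for all $t\ge T/2$. Since $\mathbb P(S_t\ge\sqrt{\log K})\to1$, with probability tending to one at least $T/4$ of these rounds have $S_{t+1}\ge\sqrt{\log K}$. As $f=0$, the vector of predictions is $W\xi$. Hence
$$\|W\xi\|^2\ge\frac{T^2\log K}{400\,d}\ge cT.\qquad∎$$

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abe, N., and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*.
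- Barzilai, D., and Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
- Chowdhury, S. R., and Gopalan, A. (2017). On kernelized multi-armed bandits. *ICML*.
- Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- El Karoui, N. (2010). The spectrum of kernel random matrices. *Annals of Statistics*.
- Foster, D. J., and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.
- Iwazaki, S., Komiyama, J., and Imaizumi, M. (2025). High-dimensional nonparametric contextual bandit problem. arXiv:2505.14102.
- Komiyama, J., and Imaizumi, M. (2023). High-dimensional contextual bandit problem without sparsity. *NeurIPS*.
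- Krause, A., and Ong, C. S. (2011). Contextual Gaussian process bandit optimization. *NeurIPS*.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Liang, T., and Rakhlin, A. (2020). Just interpolate: Kernel "ridgeless" regression can generalize. *Annals of Statistics*.
- Liang, T., Rakhlin, A., and Zhai, X. (2020). On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*.
- Littlestone, N., and Warmuth, M. (1986). Relating data compression and learnability. Technical report.
- Manikantan, S., and Bhattacharjee, A. (2026). Adaptive random matrices in Gaussian bandits: Spectral universality and selection-induced outliers. arXiv:2609.30321.
- Mutný, M., Dereziński, M., and Krause, A. (2020). Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*.
- Rudelson, M., and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*.
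- Singhvi, P., Zou, Y., and Bhattacharjee, A. (2026). Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Zhang, H., Lu, W., and Lin, Q. (2024). The phase diagram of kernel interpolation in large dimensions. arXiv:2404.12597.
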